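\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\err}{\mathrm{err}}

\title{Misclassification of Spectral Bisection under Monotone Adversaries:\\ sharp rates from an edge-by-edge perturbation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many nodes spectral bisection can be made to misclassify by an adversary who inspects a stochastic block model graph and then makes only helpful changes. Let the graph have $n$ nodes, edge probabilities $p>q$ and mean degree $d$, with $nq\gg\log n$ and $d\ll n$. If the adversary inserts edges inside the communities and $p/q$ is fixed, the worst-case number of errors is $n\exp(-(1+o(1))\log^2 d/(2\log K))$, where $K=(p+q)/(p-q)$. Exact recovery therefore has a sharp threshold at $\log d=\sqrt{2\log K\log n}$. If the adversary may also delete edges between the communities and $p>2q$, the number of errors is $\Theta(n/d^k)$ with $k=\lceil 1/\log_2\frac{p-q}{p-2q}\rceil$, except at a discrete set of ratios. For growing $p/q$, the threshold for exact recovery is $p/q=\log_2 n/\log d$. Finally, if $p<2q$ and the graph is sparse enough, the adversary can reduce the method to chance accuracy.
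\end{abstract}

\section{Introduction}
Spectral clustering is a standard way of learning from graph data. Its simplest form, spectral bisection, labels each node by the sign of the Fiedler vector, the eigenvector of the second smallest Laplacian eigenvalue. Its guarantees are usually proved in the stochastic block model (SBM). A classical test of whether such guarantees overfit the model is the monotone adversary \cite{fk}, who sees the random graph and may insert edges inside the communities and delete edges between them. These changes only reinforce the planted partition, and semidefinite programs are known to tolerate them. Bhaskara et al.\ \cite{bhaskara} showed that spectral bisection tolerates certain insertions. They left open the effect of deletions, and asked whether the degree of order $\sqrt n$ that they need for adaptive insertions can be lowered. In this paper we ask, for the SBM, the quantitative question behind both problems: how many nodes can a monotone adversary cause to be misclassified?

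\medskip\noindent\textbf{Related works.}
The exact recovery threshold of the SBM lies at logarithmic degree \cite{abh}. Without an adversary it is attained by eigenvectors of the adjacency matrix \cite{afwz} and of the Laplacian \cite{dls}. Against a monotone adversary, semidefinite programs retain exact recovery \cite{fk} and an error rate exponentially small in the degree \cite{fc}, although the weak recovery threshold moves \cite{mpw}. Much less is known for spectral bisection. The work in \cite{bhaskara} proves exact recovery when the internal edge probabilities are raised by a bounded factor before sampling. It also handles insertions made after sampling, in a model with arbitrary clusters, when the degrees and the eigengap exceed a large multiple of $nq+\sqrt n$. As noted there, the Davis--Kahan theorem bounds the number of errors under insertions; the resulting bound is $O(n/d)$. The deterministic result in \cite{bds} allows deletions, but needs the connectivity of the clusters to exceed the crossing degrees by a factor of order $\log n$. Monotone adversaries for spectral ranking are studied in \cite{lms,ym}.

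\medskip\noindent\textbf{Contribution.}
We prove matching upper and lower bounds on the worst-case number of errors. Under insertions (Theorem~\ref{th:ins}), the error rate decays faster than every power of $d$, but far more slowly than exponentially. For the SBM this lowers the degree needed for exact recovery from $\sqrt n$ to $\exp(\Theta(\sqrt{\log n}))$, for every ratio $p/q>1$ and with the optimal constant in the exponent. Under insertions and deletions (Theorem~\ref{th:del}), the rate is an integer power of $d$, and the power is an explicit step function of $p/q$. Below $p/q=2$ the method can fail completely (Theorem~\ref{th:half}).

Our view of edge edits as Laplacian perturbations follows the stability analysis of graph convolutional networks by Testa, Battiloro, Sardellitti and Barbarossa \cite{testa}, which builds on \cite{ceci}. There each edited edge is a rank-one perturbation, whose effect is set by the variation of an eigenvector across that edge. Our proofs apply the standard edge-by-edge form of the Laplacian to truncations of the Fiedler vector. Every inserted edge then contributes with a known sign, however many there are. Iterated truncation is the device of De Giorgi and Stampacchia from elliptic equations, and our attacks are verified with the classical comparison principle; see \cite{ks} for both.

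\section{Perturbation Analysis of the Fiedler Vector}
Let $G$ be a graph on $V=V_1\cup V_2$, with $|V_1|=|V_2|=n/2$. Let $s$ equal $1$ on $V_1$ and $-1$ on $V_2$, and let $S=\mathrm{diag}(s)$. An edge is \emph{internal} if its ends lie in the same community, and \emph{crossing} otherwise. Let $L$ be the Laplacian of $G$ and $\lambda$ its least eigenvalue on $\one^\perp$. A \emph{Fiedler vector} is a corresponding eigenvector $u\perp\one$.

We write $\|\cdot\|$ for the Euclidean and operator norms. Inequalities, absolute values and the parts $x_\pm=\max(\pm x,0)$ are entrywise. A scalar added to a vector or a matrix stands for that multiple of $\one$ or of the identity. Logarithms without a base are natural.

Inserting or deleting the edge $vw$ changes $L$ by $\pm(\one_v-\one_w)(\one_v-\one_w)^T$. Hence, for any edge set $F$ with Laplacian $L_F$,
\begin{equation}\label{eq:edge}
f^TL_Fx=\sum_{vw\in F}(f_v-f_w)(x_v-x_w).
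\end{equation}
Taking eigenvectors for $f$ and $x$ gives the first-order coefficients used in \cite{testa,ceci}. Since $s$ does not vary across internal edges,
\begin{equation}\label{eq:Ls}
(Ls)_v=2s_vd^X_v,
\end{equation}
where $d^X_v$ counts the crossing edges of $G$ at $v$. We will use four deterministic lemmas. The first is a form of the Davis--Kahan bound.

\begin{lemma}\label{lem:l2}
Let $\bar\lambda=s^TLs/n$. Suppose that $f^TLf\ge\tau\|f\|^2$ for all $f\perp\one,s$, where $\tau>\bar\lambda$. Then $\lambda\le\bar\lambda$, and the Fiedler vector is unique up to scale. It can be scaled as $u=s+y$ with $y\perp\one,s$, and for every real $\mu$,
\[
\|y\|\le\frac{\|(L-\mu)s\|}{\tau-\bar\lambda},\qquad (\lambda-\mu)n=u^T(L-\mu)s .
\]
\end{lemma}
\begin{proof}
The test vector $s$ gives $\lambda\le\bar\lambda<\tau$. So no Fiedler vector is orthogonal to $s$, which gives uniqueness and the scaling. From $y^T(L-\lambda)u=0$ we get $(\tau-\lambda)\|y\|^2\le y^T(L-\lambda)y=-y^T(L-\mu)s$. The last identity follows from $u^Ts=n$.
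\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $(L_F+E)x=g$, where $E$ is diagonal with entries $E_v\ge\tau>0$. Let $\theta\in\mathbb R$ and $\xi\in\mathbb R^n$. If $g\le\theta E\one+\xi$, then $\|(x-\theta)_+\|\le\|\xi\|/\tau$. If $g\ge\theta E\one-\xi$, then $\|(\theta-x)_+\|\le\|\xi\|/\tau$.
\end{lemma}
\begin{proof}
For $f=(x-\theta)_+$, every term of \eqref{eq:edge} is nonnegative. Thus $\tau\|f\|^2\le f^TE(x-\theta)\le f^T(g-\theta E\one)\le f^T\xi$. The second claim is the first applied to $-x$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
Let $I\subset V$ be such that the principal submatrix $M=(L-\lambda)_{II}$ is positive definite. If $(L-\lambda)f\le0$ on $I$, and $f\le 0$ on the neighbors of $I$ outside $I$, then $f\le0$ on $I$.
\end{lemma}
\begin{proof}
The off-diagonal entries of $L$ are nonpositive. Hence $Mf_I\le0$, and $g=(f_I)_+$ satisfies $g^TMg\le g^TMf_I\le0$. So $g=0$.
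\end{proof}

\begin{lemma}[Cliques]\label{lem:clique}
Let $U$ be a clique of $G$ and $\bar u$ the mean of $u$ on $U$. For $v\in U$,
\begin{equation}\label{eq:clique}
|U|(u_v-\bar u)=\lambda u_v-\sum_{w\sim v,\ w\notin U}(u_v-u_w).
\end{equation}
Suppose that $|U|=\Omega(n)$, $\|u\|=O(\sqrt n)$, and that $\lambda$ and the number of terms in the sum are $O(d)$ for some $d=o(n)$. Then $u_v=\bar u+O(\sqrt{d/n})$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:clique} is row $v$ of $Lu=\lambda u$. We have $\bar u=O(1)$, so by Cauchy--Schwarz its right side is $O(d|u_v-\bar u|+\sqrt{dn})$.
\end{proof}

\section{Spectral Bisection on Semirandom Graphs}
Spectral bisection splits the nodes according to whether $u_v>0$. Its number of errors is the number of misplaced nodes, under the better of the two ways of matching its parts to $V_1$ and $V_2$. All our bounds hold for every choice of Fiedler vector.

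The SBM graph $G_0$ contains each internal pair with probability $p$ and each crossing pair with probability $q<p$, independently. Put
\[
a=np/2,\qquad b=nq/2,\qquad d=a+b,\qquad \rho=p/q .
\]
Let $A$ be the adjacency matrix of $G_0$ with its diagonal set to $p$. Let $d_v=(A\one)_v$ and $D=\mathrm{diag}(d_v)$, so that $G_0$ has Laplacian $D-A$. Write $A=\bar A+W$ with $\bar A=\mathbb EA$. The superscripts ``in'' and ``out'' denote the internal and crossing parts of these objects. Both $\bar A^\inn$ and $\bar A^\out$ vanish on $\{\one,s\}^\perp$.

After seeing $G_0$, the adversary inserts any set $F$ of internal edges and keeps any subset $X$ of the crossing edges. If $A^X$ and $D^X$ are the adjacency and degree matrices of $X$, the resulting graph $G$ has Laplacian
\begin{equation}\label{eq:L}
L=L_F+(D^\inn-A^\inn)+(D^X-A^X),\qquad 0\le A^X\le A^\out .
\end{equation}

\section{Error Bound under Insertions}
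Let $\err^{\pm}(G_0)$ be the largest number of errors over all choices of $F$ and $X$. Let $\err^{+}(G_0)$ be the largest number when no edge is deleted. Throughout, $n\to\infty$ under two assumptions.
\begin{enumerate}[label=\textbf{H\arabic*.}]
\item \textbf{(Concentrated degrees)} $b/\log n\to\infty$.
\item \textbf{(Sparsity)} $d=o(n)$.
\end{enumerate}
Theorem 5.2 of \cite{lr} states that, for a graph with independent edges of probability at most $p$ and $np\ge\log n$, the centered adjacency matrix has norm $O(\sqrt{np})$ with probability at least $1-1/n$. Also $W^\inn,W^\out=(W\pm SWS)/2$. Together with Chernoff bounds this shows that, with probability $1-o(1)$ (w.h.p.),
\begin{equation}\label{eq:typ}
\|W^\inn\|,\|W^\out\|\le\|W\|=O(\sqrt d),\qquad d^\inn_v=(1+o(1))a,\quad d^\out_v=(1+o(1))b\quad\text{for all }v .
\end{equation}
We work on this event. On it, at most $|R|(2d)^j$ nodes lie within distance $j$ of a set $R$ in $G_0$. The constants $c,C>0$ and the terms $O(\cdot)$ and $o(\cdot)$ are uniform over nodes, over steps of an induction and over the choices of the adversary.

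\begin{theorem}\label{th:ins}
Fix $\rho>1$ and $\varepsilon\in(0,1)$. Let $K=\frac{p+q}{p-q}$ and $\Phi=\frac{\log^2d}{2\log K}$. Under \textbf{H1} and \textbf{H2}, w.h.p.
\[
\big\lfloor ne^{-(1+\varepsilon)\Phi}\big\rfloor\le\err^+(G_0)\le ne^{-(1-\varepsilon)\Phi}.
\]
\end{theorem}

\begin{proof}
Here $L=L_F+D-A$. For $f\perp\one,s$ we have $f^TLf\ge f^T(D-W)f\ge(1-o(1))d\|f\|^2$. Moreover $\bar\lambda=(2+o(1))b$ and $d-2b=d/K$. By \eqref{eq:Ls}, $(L-2b)s=2SW^\out\one$ has norm $O(\sqrt{nd})$. For every $F$, Lemma~\ref{lem:l2} therefore gives $u=s+y$ with
\begin{equation}\label{eq:y}
\|y\|=O(\sqrt{n/d}),\qquad\lambda=2b+O(\sqrt d).
\end{equation}
Put $E=D-\lambda$ and $r_v=s_v(\lambda-2d^\out_v)$. The eigenvalue equation reads $(L-\lambda)y=r$, that is,
\begin{equation}\label{eq:ins}
(L_F+E)y=Ay+r,\qquad E_v=(1+o(1))\,d/K,\qquad r_v=o(d).
\end{equation}

\emph{Upper bound.} Let $Z$ be the set of nodes with $|d^\out_v-b|>\sqrt d\log^2d$. By Bernstein's inequality, each node lies in $Z$ with probability at most $2e^{-c\log^4d}$. By Markov's inequality, $|Z|\le ne^{-\log^3d}$ w.h.p. For every $F$ we have $|r|\le3\sqrt d\log^2d+d\one_Z$.

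Fix $\kappa>K$ and define
\[
\theta_0=0,\qquad\theta_{j+1}=\kappa\big(\theta_j+4d^{-1/2}\log^2d\big),\qquad f_j=(|y|-\theta_j)_+ .
\]
Then $|y|\le\theta_j+f_j$ and $\bar Af_j\le p\sqrt n\|y\|=O(\sqrt d)$. Hence
\[
|Ay+r|\le\theta_jD\one+\bar Af_j+|Wf_j|+|r|\le\theta_{j+1}E\one+|Wf_j|+d\one_Z .
\]
Lemma~\ref{lem:trunc}, applied at the levels $\pm\theta_{j+1}$, gives $\|f_{j+1}\|\le Cd^{-1/2}\|f_j\|+C|Z|^{1/2}$.

Take $k=\lfloor\log(\sqrt d/\log^3d)/\log\kappa\rfloor$, so that $\theta_k=O(1/\log d)$. A node with $s_vu_v\le0$ has $|y_v|\ge1$, so $f_k\ge1/2$ there. The number of such nodes is at most
\[
4\|f_k\|^2\le n(C/d)^k+C|Z|\le n\exp\Big(-(1-o(1))\frac{\log^2d}{2\log\kappa}\Big).
\]
Choosing $\kappa$ close to $K$ proves the upper bound.

\emph{Lower bound: a neighborhood estimate.} We claim that, w.h.p.,
\begin{equation}\label{eq:nbr}
\textstyle\sum_wA_{vw}|d^\out_w-b|=O(d^{3/2})\quad\text{for all }v .
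\end{equation}
Condition on the neighborhood $N$ of $v$, with $|N|\le2d$, and fix signs $(\epsilon_w)_{w\in N}$. In $\sum_{w\in N}\epsilon_w(d^\out_w-b)$, the pairs containing $v$ contribute at most $2d$. The other crossing pairs contribute independent centered terms, bounded by $2$ and of total variance at most $8d^2$. By Bernstein's inequality their sum exceeds $10d^{3/2}$ with probability at most $e^{-6d}$. A union bound over the at most $n4^d$ choices of $v$ and signs proves \eqref{eq:nbr}, since the diagonal term is $O(d)$.

\emph{The attack.} Fix $\kappa\in(1,K)$ and a constant $t\ge8$ that is large in terms of $\rho$ and $\kappa$. Let $k=\lceil\log\sqrt d/\log\kappa\rceil$, and choose $R\subset V_1$ of size $\lfloor n/(2d)^{k+2}\rfloor$. As $\kappa$ can be taken close to $K$, it suffices to misclassify $R$. We may assume $R\neq\emptyset$, and then $d=n^{o(1)}$. Let $I$ be the set of nodes at distance less than $k$ from $R$ in $G_0$, and $\partial$ the set at distance $k$. Then $|I\cup\partial|\le n/d^2$. For $i=1,2$ define
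\[
U_i=(\partial\cap V_i)\cup\{v\in V_i\setminus I:\ s_v(d^\out_v-b)\ge t\sqrt d\}.
\]
The crossing degrees within one community are independent binomial variables. By the central limit theorem and Chebyshev's inequality, $|U_i|=\Omega(n)$ w.h.p. The adversary completes $U_1$ and $U_2$ into cliques. No edge at $I$ is changed.

By \eqref{eq:y}, $r_v\le-t\sqrt d$ on $U_i\setminus\partial$. Sum \eqref{eq:ins} over $U_i$. Since $\one_{U_i}^TL_F=0$ and $\one_{U_i}^TAy=\one_{U_i}^TWy=O(n)$, we obtain
\[
\textstyle\sum_{v\in U_i}E_vy_v\le-(1-o(1))\,t\sqrt d\,|U_i| .
\]
As $0<E_v\le d$, some node of $U_i$ has $y_v\le-(1-o(1))t/\sqrt d$. By Lemma~\ref{lem:clique}, $y$ varies by $O(\sqrt{d/n})=o(d^{-1/2})$ on $U_i$. Therefore
\begin{equation}\label{eq:pin}
y\le-\gamma\ \text{ on }\partial,\qquad\text{where }\gamma=t/(2\sqrt d).
\end{equation}

\emph{Amplification.} Let $\psi_v=r_v/E_v$ on $I$ and $\psi_v=0$ elsewhere, so $\|\psi\|_\infty=o(1)$. The rows of $L-\lambda$ indexed by $I$ are those of $E-A$. By \eqref{eq:y} and \eqref{eq:nbr},
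\[
(L-\lambda)(y-\psi)=A\psi\le C_1\sqrt d\quad\text{on }I,
\]
where $C_1$ does not depend on $t$. Put $\phi_v=-\gamma\kappa^{k-\mathrm{dist}(v,R)}$ on $I\cup\partial$, with distances taken in $G_0$, and $\phi_v=0$ elsewhere. If $v\in I$ and $A_{vw}>0$, then $\phi_w\le\phi_v/\kappa$. So, for $v\in I$ and $t$ large,
\[
((L-\lambda)\phi)_v\ge|\phi_v|\Big(\frac{d_v}{\kappa}-E_v\Big)\ge\frac{t\sqrt d}{2}\Big(\frac1\kappa-\frac1K-o(1)\Big)\ge C_1\sqrt d .
\]
The matrix $(L-\lambda)_{II}$ is positive definite, because $\|A_{II}\|\le p|I|+\|W\|=o(d)$. Lemma~\ref{lem:comp} and \eqref{eq:pin} give $y-\psi\le\phi$ on $I$. On $R$ this yields $u_v\le1+o(1)-t/2<-2$. Finally, $s_vu_v>0$ on $n-o(n)$ nodes by \eqref{eq:y}, so exchanging the two labels does not help.
\end{proof}

\noindent\textbf{Remarks.}
If $\log d\ge(1+\varepsilon)\sqrt{2\log K\log n}$, then w.h.p.\ recovery is exact for all insertions simultaneously. If $\log d\le(1-\varepsilon)\sqrt{2\log K\log n}$, then w.h.p.\ some insertion defeats it.

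The mechanism is as follows. Internal edges do not act on $s$, but they do act on the noise $y$, and they can align it into an offset of order $d^{-1/2}$. At an untouched node, $u_v$ is about $K$ times the mean of $u$ over its neighbors. Each step inward thus multiplies the offset by $K$ and divides the number of affected nodes by $d$. Moving the rounding threshold is no remedy, since $u<-2$ on $R$ while $u\approx-1$ on most of $V_2$.

\section{Error Bound under Insertions and Deletions}
Deletions change $Ls$, so $u$ need no longer be close to $s$. We therefore track an upper and a lower envelope of $Su$. In the next theorem, $\rho$ and $k$ may depend on $n$.

\begin{theorem}\label{th:del}
Fix $\varepsilon\in(0,1)$. Assume \textbf{H1}, \textbf{H2} and $\rho\ge2+\varepsilon$. Let $\omega=\frac{p-q}{p-2q}$ and let $k\ge1$ be an integer. There are $c,C>0$, depending only on $\varepsilon$, such that w.h.p.:
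\begin{enumerate}[label=(\alph*)]
\item if $\omega^{k-1}\le2-\varepsilon$, then $\err^\pm(G_0)\le n(C/d)^k$;
\item if $\omega^{k}\ge2+\varepsilon$, then $\err^\pm(G_0)\ge\lfloor n(c/d)^k\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\sigma=b/a$. In (b) we may take the least admissible $k$. In both parts we then have $\omega^{k-1}\le3$ and $\omega\ge1+\sigma$, so $k\sigma=O(1)$.

By \eqref{eq:L}, $f^TLf\ge(1-o(1))a\|f\|^2$ for $f\perp\one,s$. By \eqref{eq:Ls}, $\bar\lambda\le(2+o(1))b$ and $\|Ls\|=O(b\sqrt n)$. Lemma~\ref{lem:l2} with $\mu=0$ shows that $x=Su$ satisfies
\[
x=\one+z,\qquad z\perp\one,s,\qquad\|z\|=O(\sigma\sqrt n),\qquad\lambda\le(2+o(1))b .
\]
Multiplying $Lu=\lambda u$ by $S$ gives
\begin{equation}\label{eq:gauge}
(L_F+E)x=g,\qquad g=A^\inn x-A^Xx,\qquad E_v=d^\inn_v+d^X_v-\lambda\ge cd .
\end{equation}

\emph{(a) The negative part of $x$ is small.} We use a noisy version of the Perron--Frobenius argument. Let $N=S(L+\frac{p+q}2\one\one^T)S-\lambda$. As $d>\lambda$, the matrix $N$ is positive semidefinite, and $Nx=0$. For $v\ne w$, \eqref{eq:L} gives $N_{vw}\le-\frac{p-q}2-(SWS)_{vw}$. Since $x_+$ and $x_-$ have disjoint supports,
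\[
0\le x_-^TNx_-=x_-^TNx_+\le-\tfrac{p-q}2\|x_-\|_1\|x_+\|_1+\|W\|\,\|x\|^2 .
\]
With $\|x_+\|_1\ge n$, this gives
\begin{equation}\label{eq:neg}
\|x_-\|_1=O(n/\sqrt d).
\end{equation}

\emph{The envelopes.} Let $\mu=\min(\lambda,2b)=\lambda+o(b)$. For a small constant $\eta>0$, set $h_0=\ell_0=1$ and
\[
(a-\mu)h_{j+1}=ah_j+\eta b,\qquad(a+b-\mu)\ell_{j+1}=a\ell_j-bh_j-\eta b .
\]
One step applies a linear map within $O(\sigma)$ of the identity and adds $O(\eta\sigma)$. Since $k\sigma=O(1)$, for $j\le k$ both sequences are $O(1)$, have increments $O(\sigma)$, and lie within $O(\eta)$ of their values at $\eta=0$. With $\alpha=a/(a-\mu)$, substitution shows that those values are
\[
h_j^0=\alpha^j,\qquad\ell_j^0=\alpha^{j-1}\Big(\frac{1+\alpha}{(1+\sigma\alpha)^j}-1\Big).
\]
Here $1\le\alpha\le\alpha_*=1/(1-2\sigma)$. The function $\chi(\alpha)=1+\alpha-(1+\sigma\alpha)^k$ is concave, with $\chi(0)=0$ and $\chi(\alpha_*)=2\omega-\omega^k\ge\varepsilon\omega$. Hence $\chi(\alpha)\ge\varepsilon\omega\alpha/\alpha_*\ge\varepsilon\alpha/2$. In particular $(1+\sigma\alpha)^k\le2\alpha$, so $\ell^0_j\ge\chi(\alpha)/(1+\sigma\alpha)^k\ge\varepsilon/4$ for $j\le k$. Fix $\eta$, depending only on $\varepsilon$, so that $\ell_j\ge\varepsilon/8$ for $j\le k$.

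Replacing $a$ by $d_v^\inn$ in front of an increment costs $o(a\sigma)=o(b)$. Using also $0\le d^X_v\le d^\out_v$, we get for $j<k$
\begin{equation}\label{eq:env}
E_vh_{j+1}\ge d^\inn_vh_j+\eta b/2,\qquad E_v\ell_{j+1}\le d^\inn_v\ell_j-d^\out_vh_j-\eta b/2 .
\end{equation}

\emph{The iteration.} Let $f_j=(x-h_j)_++(\ell_j-x)_+$, so that $f_0=|z|$. We show by induction that, for each $j<k$, there is $\xi$ with $\|\xi\|=O(\sqrt d\,\|f_j\|)$ and
\begin{equation}\label{eq:g}
d^\inn_v\ell_j-d^\out_vh_j-o(b)-\xi_v\le g_v\le d^\inn_vh_j+o(b)+\xi_v\quad\text{for all }v .
\end{equation}
By \eqref{eq:gauge}, \eqref{eq:env} and Lemma~\ref{lem:trunc}, this implies $\|f_{j+1}\|\le Cd^{-1/2}\|f_j\|$.

For $j=0$, we have $A^\inn x=D^\inn\one+W^\inn z$ and
\[
-A^\out x_-\le A^Xx\le A^\out x_+=D^\out\one+W^\out z+A^\out x_- .
\]
By \eqref{eq:neg}, $\bar A^\out x_-\le q\|x_-\|_1=o(b)$. Since $x_-\le|z|$, we may take $\xi=|W^\inn z|+|W^\out z|+|W^\out x_-|$.

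For $j\ge1$, we have $\ell_j-f_j\le x\le h_j+f_j$ with $\ell_j,h_j>0$. Hence
\[
\ell_jD^\inn\one-h_jD^\out\one-Af_j\le g\le h_jD^\inn\one+Af_j .
\]
By induction $\|f_j\|=O(\sigma\sqrt{n/d})$, so $\bar Af_j\le p\sqrt n\|f_j\|=o(b)$. We may take $\xi=|Wf_j|$.

Thus $\|f_k\|\le(C/\sqrt d)^k\|z\|$. Every node with $x_v\le0$ has $f_k\ge\varepsilon/8$, which proves (a).

\medskip
\emph{(b) The profile.} The attack realizes the envelopes for $\lambda\approx2b$, and we define the sequences anew. For a small constant $\eta>0$, let
\[
h_0=1-\eta,\qquad(a-2b)h_j=ah_{j-1}-\eta b .
\]
This sequence increases to infinity. Let $j_0\ge1$ be the first index with $h_j\ge1+2\eta$, and put
\[
\ell_j=1+\eta\quad(j<j_0),\qquad(a-b)\ell_j=a\ell_{j-1}-bh_j+\eta b\quad(j\ge j_0).
\]
For $j\ge j_0$, induction gives $(a-b)(\ell_j-\ell_{j-1})=b(\ell_{j-1}+\eta-h_j)\le0$, so $\ell_j$ is nonincreasing. For $1\le j<j_0$, the recursion for $\ell_j$ holds up to $O(\eta b)$. As in (a), for $j\le k$ both sequences are $O(1)$, have increments $O(\sigma)$, and lie within $O(\eta)$ of the solution for $\eta=0$. With $\beta=a/(a-b)$, that solution is $h^0_j=(\beta\omega)^j$ and $\ell^0_j=\beta^j(2-\omega^j)$. Since $\ell^0_k\le-\varepsilon$, we can fix $\eta$ so that $\ell_k<0$. In particular $j_0\le k$.

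\emph{The attack.} Let $\delta>0$ be a constant that is small in terms of $\varepsilon$ and $\eta$. The implied constants below do not depend on $\delta$. Fix in advance $R\subset V_1$ of size $\lfloor\delta n/(2d)^k\rfloor$. For $1\le j\le k$, let $B_j$ be the set of nodes within distance $k-j$ of $R$ in the subgraph $G_0[V_1]$. Put $H_{k+1}=\emptyset$, and let $H_j$ consist of $H_{j+1}$ and all neighbors in $V_2$ of $H_{j+1}\cup B_j$. Put $B_0=V_1$, $H_0=V_2$ and $I=B_{j_0}\cup H_1$. Then $|I|\le\delta n$ and $|B_1|\le\delta n/(2d)$.

The adversary deletes all edges between $H_1$ and $V_1\setminus B_1$, and completes $V_1\setminus I$ and $V_2\setminus I$ into cliques. The edges at $B_{j_0}$ are unchanged. The set $B_1$ is independent of the crossing edges, so the number of neighbors in $B_1$ of a node of $V_2$ is binomial with mean at most $1$. Hence, w.h.p., every node of $H_1$ keeps at most $\log n=o(b)$ crossing edges.

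The vector $z$ sums to zero on each community, and $\sum_{v\in I}|z_v|=O(\sqrt\delta\,n)$. Lemma~\ref{lem:clique} therefore gives $x_v=1+O(\sqrt\delta)$ outside $I$, and so $\|z\|_1=O(\sqrt\delta\,n)$. Only $O(\delta nb)$ edges were deleted. Lemma~\ref{lem:l2} and \eqref{eq:Ls} now yield
\[
\lambda=\frac2n\sum_vd^X_vx_v=(2+O(\sqrt\delta))\,b .
\]

\emph{Comparison.} The \emph{level} of $v$ is the largest $j$ with $v\in B_j\cup H_j$. For $v$ of level $j$, let $\phi_v=\ell_j$ if $v\in V_1$ and $\phi_v=-h_j$ if $v\in V_2$. Outside $I$ we have $\phi=s+\eta\ge u$.

Let $v\in I$ have level $j$. Its internal neighbors have level at least $j-1$. If $v\in V_1$, then $j\ge j_0$ and its crossing neighbors have level at least $j$. By monotonicity of the two sequences,
\[
((L-\lambda)\phi)_v\ge d^\inn_v(\ell_j-\ell_{j-1})+d^\out_v(\ell_j+h_j)-\lambda\ell_j=\eta b+O(\sqrt\delta\,b)>0 .
\]
If $v\in V_2$, then
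\[
((L-\lambda)\phi)_v\ge d^\inn_v(h_{j-1}-h_j)-o(b)+\lambda h_j=\eta b+O(\sqrt\delta\,b)>0 .
\]
For nonzero $f$ supported on $I$, \eqref{eq:L} gives $f^TLf\ge((1-o(1))a-p|I|)\|f\|^2>\lambda\|f\|^2$. So Lemma~\ref{lem:comp} applies to $u-\phi$, and $u\le\ell_k<0$ on $R$. Since $s_vu_v>0$ outside $I$, there are at least $|R|$ errors. This proves (b) with $c=\delta/2$.
\end{proof}

\noindent\textbf{Remarks.}
Let $\rho_0=2$ and $\rho_k=2+1/(2^{1/k}-1)$. For fixed $\rho\in(\rho_{k-1},\rho_k)$, both parts apply with the same $k$. Up to integer rounding,
\[
\err^\pm(G_0)=\Theta(n/d^k),
\]
and the threshold for exact recovery is $d=\Theta(n^{1/k})$. At $\rho=\rho_k$ the theorem places the error between the orders $n/d^{k+1}$ and $n/d^k$.

If $\rho\to\infty$, then $\log\omega\sim1/\rho$, and the error is $n\,d^{-(1+o(1))\rho\log2}$ up to rounding. So for $d=n^{o(1)}$, exact recovery survives every monotone adversary when $\rho\ge(1+\varepsilon)\log_2n/\log d$. It fails when $2+\varepsilon\le\rho\le(1-\varepsilon)\log_2n/\log d$.

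When $\rho<2$, a node stripped of its crossing edges has degree below $2b$, and the Fiedler vector can localize on it.

\begin{theorem}\label{th:half}
Fix $\rho\in(1,2)$ and let $k=\lceil1/(2-\rho)\rceil$. Assume \textbf{H1} and $d\le n^{1/(2k+4)}$. Then $\err^\pm(G_0)=(\frac12-o(1))n$ w.h.p.
\end{theorem}

\begin{proof}
The number of errors never exceeds $n/2$. For the lower bound, fix $v_0\in V_1$ and run breadth-first search from it to depth $k+1$. Given the search tree, every other pair of its nodes is an edge with probability at most $p$. Since $p(2d)^{2k+2}=o(1)$, w.h.p.\ this ball induces a tree.

The adversary deletes the crossing edges at $v_0$. \emph{Depth} refers to the part of the tree still attached to $v_0$, and $I$ is the set of nodes of depth at most $k$. The adversary then completes each $U_i=V_i\setminus I$ into a clique. Let $u$ be any Fiedler vector.

\emph{Localization.} The test vector $\one_{v_0}-\one/n$ gives $\lambda\le(1+o(1))a$, so $2b-\lambda\ge cd$. We have $d^X_{v_0}=0$, and $d^X_v=(1+o(1))b$ for all other $v$. Thus \eqref{eq:Ls} and $u^T(L-\lambda)s=0$ give
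\begin{equation}\label{eq:sum}
\sum_{v\in V_1}u_v=-\sum_{v\in V_2}u_v=\frac{b}{2b-\lambda}\,u_{v_0}+o(\|u\|_1).
\end{equation}
Let $\Sigma_i=\sum_{v\in U_i}u_v$. By \eqref{eq:sum}, $|\Sigma_i|\le O(\|u_I\|_1)+o(\|u\|_1)$. Summing absolute values in \eqref{eq:clique} gives $\sum_{v\in U_i}\big|u_v-\Sigma_i/|U_i|\big|=O(d/n)\|u\|_1$. Together these imply $\|u\|_1=O(\|u_I\|_1)$.

Write $\hat u_v=b^{\mathrm{depth}(v)}u_v$ and $M=\max_{v\in I}|\hat u_v|$. Then $\|u\|_1=O(M)$, so $M>0$. The right side of \eqref{eq:clique} is $O(d|u_v|+\|u\|_1)$, and hence
\begin{equation}\label{eq:far}
|u_v|=O(M/n)\quad\text{for }v\notin I .
\end{equation}
In particular $|\hat u_v|\le M$ at depth $k+1$ as well.

\emph{The values on the tree.} For $v\in I\setminus\{v_0\}$ with parent $w$, the eigenvalue equation reads
\begin{equation}\label{eq:tree}
\frac{\deg(v)-\lambda}{b}\,\hat u_v=\hat u_w+O(M/d).
\end{equation}
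The factor on the left is at least $1-o(1)$, so $M\le(1+o(1))|u_{v_0}|$. Scale $u$ so that $u_{v_0}=1$. The equation at $v_0$ gives $\lambda=\deg(v_0)+O(1)=(1+o(1))a$. The factor in \eqref{eq:tree} is therefore $1+o(1)$, and $\hat u_v=1+o(1)$ throughout $I$.

\emph{The values elsewhere.} At depth $j$, there are $(1+o(1))a^j$ nodes joined to $v_0$ by internal edges only. Hence $\sum_{v\in I\cap V_1}u_v\ge(1-o(1))\sum_{j=0}^k\rho^j\ge k+1$. The right side of \eqref{eq:sum} equals $1/(2-\rho)+o(1)$, and $1<1/(2-\rho)\le k$. Since $u>0$ on $I$, both $\Sigma_1$ and $\Sigma_2$ are at most $-1+o(1)$. If $v\in U_i$ has no neighbor in $I$, then \eqref{eq:clique} and \eqref{eq:far} give $u_v=\Sigma_i/|U_i|+O(d/n^2)<0$. So all but $o(n)$ nodes receive the same label.
\end{proof}

\section{Numerical Values of the Thresholds}
The table evaluates the formulas above and involves no simulation. The first steps of the exponent $k$ occur at $\rho=3$, $4.41$, $5.85$ and $7.29$.

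\begin{center}
\begin{tabular}{c|c|c|c}
 & Insertions & \multicolumn{2}{c}{Insertions and deletions}\\
$p/q$ & threshold for $\log d$ & worst-case errors & threshold for $d$\\\hline
$1.5$ & $1.79\sqrt{\log n}$ & $(\frac12-o(1))n$ if $d\le n^{1/8}$ & not determined\\
$2.5$ & $1.30\sqrt{\log n}$ & $\Theta(n/d)$ & fails for all $d=o(n)$\\
$4$ & $1.01\sqrt{\log n}$ & $\Theta(n/d^2)$ & $\Theta(n^{1/2})$\\
$5$ & $0.90\sqrt{\log n}$ & $\Theta(n/d^3)$ & $\Theta(n^{1/3})$\\
$10$ & $0.63\sqrt{\log n}$ & $\Theta(n/d^6)$ & $\Theta(n^{1/6})$
\end{tabular}
\end{center}

In every row, \textbf{H1} places the model above the information-theoretic threshold, and a semidefinite program makes no error against the same adversaries \cite{fk}. The errors in the table are thus entirely due to the spectral method.

\section{Conclusions}
We determined the worst-case misclassification of spectral bisection under adaptive monotone changes of the SBM. Insertions give a quasi-polynomial error rate in the degree. Adding deletions gives a polynomial rate with an explicit integer exponent when $p>2q$, and chance accuracy on sparse graphs when $p<2q$. Sharp thresholds for exact recovery follow. Our results concern two equal communities and rounding by sign. They leave open crossing degrees of order $\log n$, the exact order of the error at the ratios $\rho_k$, and denser graphs with $p<2q$.

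\begin{thebibliography}{99}
\bibitem{fk} U. Feige and J. Kilian, ``Heuristics for semirandom graph problems,'' \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{bhaskara} A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali and W. Wrzos-Kaminska, ``On the robustness of spectral algorithms for semirandom stochastic block models,'' \emph{NeurIPS}, 2024. arXiv:2412.14315.
\bibitem{abh} E. Abbe, A. S. Bandeira and G. Hall, ``Exact recovery in the stochastic block model,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{afwz} E. Abbe, J. Fan, K. Wang and Y. Zhong, ``Entrywise eigenvector analysis of random matrices with low expected rank,'' \emph{Ann. Statist.}, 2020.
\bibitem{dls} S. Deng, S. Ling and T. Strohmer, ``Strong consistency, graph Laplacians, and the stochastic block model,'' \emph{J. Mach. Learn. Res.}, 2021.
\bibitem{fc} Y. Fei and Y. Chen, ``Achieving the Bayes error rate in synchronization and block models by SDP, robustly,'' \emph{IEEE Trans. Inf. Theory}, 2020.
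\bibitem{mpw} A. Moitra, W. Perry and A. S. Wein, ``How robust are reconstruction thresholds for community detection?,'' \emph{STOC}, 2016.
\bibitem{bds} M. Boedihardjo, S. Deng and T. Strohmer, ``A performance guarantee for spectral clustering,'' arXiv:2007.05627, 2020.
\bibitem{lms} D. Lee, A. Makur and J. Singh, ``Entrywise error bounds for spectral ranking with semi-random adversaries,'' arXiv:2605.23854, 2026.
\bibitem{ym} Y. Yang and C. Ma, ``Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs,'' arXiv:2610.09030, 2026.
\bibitem{testa} L. Testa, C. Battiloro, S. Sardellitti and S. Barbarossa, ``Stability of graph convolutional neural networks through the lens of small perturbation analysis,'' arXiv:2312.12934, 2023.
\bibitem{ceci} E. Ceci and S. Barbarossa, ``Graph signal processing in the presence of topology uncertainties,'' \emph{IEEE Trans. Signal Process.}, 2020.
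\bibitem{ks} D. Kinderlehrer and G. Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, 1980.
\bibitem{lr} J. Lei and A. Rinaldo, ``Consistency of spectral clustering in stochastic block models,'' \emph{Ann. Statist.}, 2015.
\end{thebibliography}
\end{document}
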